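\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\urho}{\underline{\rho}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

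\title{Polynomial error bounds for probability flow ODEs\\ under weak log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $(\alpha,M)$-weakly log-concave target on $\R^d$, existing Wasserstein analyses of the probability flow ODE reach accuracy $\eps/\sqrt\alpha$ in roughly $e^{\kappa/2}\sqrt d/\eps$ steps, where $\kappa=M/\alpha$. For a Gaussian mixture, this is exponential in the squared distance between the modes. We prove that, with exact scores, the standard exponential integrator reaches the same 2-Wasserstein accuracy in $\mathcal O((1+\kappa)(\sqrt d+\kappa^2)/\eps^2)$ steps. No Lipschitz condition on the score is needed, in space or in time, and the underlying bound covers general drift and diffusion coefficients. We also show that the change from $1/\eps$ to $1/\eps^2$ cannot be avoided: on a mixture of two Gaussians, the sampler converges with order $1/2$ until the error is exponentially small in $\kappa$. Score errors that are controlled only in mean square keep their exponential weight, while bounded errors with small Jacobian enter polynomially. The proof replaces the Gr\"onwall argument with a coupling that corrects each local error by a rare jump of moderate length.
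\end{abstract}

\section{Introduction}

A diffusion model adds Gaussian noise to the data and learns the score of the noisy distributions. New samples can then be produced deterministically, by solving the probability flow ordinary differential equation (ODE) backward in time \citep{song}. Each step of the solver costs one network evaluation, so one would like to know how many steps a given accuracy requires.

\citet{kremling} answered this question for $(\alpha,M)$-weakly log-concave targets, a class that contains multimodal distributions. Their 2-Wasserstein bound has the same order in the step size and the dimension as under strong log-concavity. The price of multimodality is in the constant, which contains the factor $e^{\kappa/2}$ with $\kappa=M/\alpha$. For two Gaussians of equal variance that are twenty standard deviations apart, $\kappa=100$ and this factor exceeds $10^{21}$. Does the sampler really need exponentially many steps? We show that it does not, and we identify the rate that holds instead.

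\paragraph{Contributions}
We analyze the sampler of \citet{kremling} without modifying it.
\begin{enumerate}
\item We bound the initialization and discretization errors polynomially in $\kappa$, assuming only weak log-concavity of the target (Theorem~\ref{thm:main}). On an explicit grid with $K$ steps, their total is at most an absolute constant times
\[
\frac1{\sqrt\alpha}\min\Big\{e^{\kappa/2}\rho,\ \sqrt{(1+\kappa)\rho}\Big\},\qquad \rho=\frac{\sqrt d+\kappa^2}{K}
\]
(Corollary~\ref{cor:grid}). In the 1-Wasserstein distance, we obtain first-order convergence with a polynomial constant.
\item We prove a lower bound of the same form (Theorem~\ref{thm:lower}). It shows that the square root is necessary and that the polynomial bounds of Theorem~\ref{thm:main} are attained up to absolute constants.
\item If the error of the learned score is bounded and has a small Jacobian, we remove the exponential factor from the score-matching term as well (Theorem~\ref{thm:regular}).
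\end{enumerate}

\subsection{Related Work}

Wasserstein bounds for general probability flow ODEs were proved by \citet{gaozhu} for strongly log-concave targets and extended to weakly log-concave targets by \citet{kremling}. Both assume that the score is Lipschitz in space and in time. Stochastic samplers have been studied under related conditions by \citet{gentiloni}, \citet{arsenyan} and \citet{koike}. \citet{beyler} treat both kinds of sampler for bounded data.

Recent work derives the regularity of the score instead of assuming it. \citet{steph} obtains the rate $\sqrt d/K$, up to logarithms, for H\"older perturbations of strongly log-concave laws, with constants exponential in the size of the perturbation. The strongest result we know for our class is due to \citet{vardanyan}. Under a condition on posterior covariances, they obtain $\sqrt d/K$ without logarithms for an exponential Euler scheme that integrates the score in time, and order $K^{-2}$ for a Heun scheme. A $(1,\kappa)$-weakly log-concave law satisfies their condition with parameter $b=\kappa/2$, and both bounds are multiplied by $e^b$. These analyses propagate local errors with a Lipschitz constant of the flow, which can indeed be of order $e^{\kappa/2}$. \citet{brosse} replace that constant with an a posteriori amplification factor. On a Gaussian mixture they observe a preasymptotic order close to $0.6$, which is in line with the square-root regime established here.

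In total variation, \citet{li} prove a rate of nearly $d/K$ for a deterministic sampler, assuming that the Jacobian of the score is learned accurately. \citet{chen} reach a $\sqrt d$ dependence by adding a stochastic corrector. Our bound has the $\sqrt d$ dependence without a corrector.

The proofs borrow several ideas. Transport maps built from the heat flow go back to \citet{kim}; see also \citet{neeman} and \citet{confortieichinger}. Bounding moment tensors by a Poincar\'e inequality is familiar from stochastic localization \citep{eldan}. Transport costs with a jump at zero distance are used for Markov chains by \citet{eberle}. Our coupling is related in spirit to the filling scheme of \citet{rost}, and the separation of local errors into mean and fluctuation is classical \citep{milstein}.

\paragraph{Paper outline}
Section~\ref{sec:prel} describes the sampler, and Section~\ref{sec:weak} develops the consequences of weak log-concavity that we need. Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:proof} derives the main theorem from three auxiliary results, and Section~\ref{sec:concl} concludes. All remaining proofs are in the Appendix.

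\paragraph{Notation}
The letters $c,C$ stand for positive absolute constants that may change from line to line. For a vector, matrix or tensor, $\norm\cdot$ is the Euclidean norm of its entries. The operator norm is $\norm\cdot_\op$, and $\norm X_{L_2}^2=\E\norm X^2$. We write $F_\#\mu$ for the image of $\mu$ under $F$, and $\W_1,\W_2$ for the Wasserstein distances. Measures are identified with their densities. The Hellinger distance is $d_H(\mu,\nu)=\norm{\sqrt\mu-\sqrt\nu}_{L_2(\mathrm dx)}$, and it satisfies $d_H^2\le\mathrm{KL}$. Throughout, $G\sim\mathcal N(0,I_d)$.

\section{Preliminaries on score-based generative models}\label{sec:prel}

Let $f,g$ be continuous and non-negative, with $g(t)>0$ for $t>0$. The forward process is
\[
\mathrm dX_t=-f(t)X_t\de t+g(t)\de B_t,\qquad X_0\sim p_0,
\]
and $p_t$ is the law of $X_t$. With $\alpha>0$ the concavity parameter of the next section, put
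\[
\lambda(t)=e^{\int_0^tf(s)\de s},\qquad v(t)=\alpha\int_0^t\lambda^2(s)g^2(s)\de s .
\]
Fix a grid $0=t_0<\dots<t_K=T$ and write $\lambda_k=\lambda(t_k)$, $v_k=v(t_k)$ and $u_k=1+v_k$. We index by forward time, so the sampler runs from $k=K$ down to $k=0$. Given a score model $s_\theta$, the exponential integrator for the probability flow ODE is
\begin{equation}\label{eq:sampler}
\widehat Z_K\sim\mathcal N\Big(0,\frac{v_K}{\alpha\lambda_K^2}I_d\Big),\qquad
\widehat Z_{k-1}=\frac{\lambda_k}{\lambda_{k-1}}\widehat Z_k+\frac{s_\theta(\widehat Z_k,t_k)}{2\lambda_{k-1}}\int_{t_{k-1}}^{t_k}\lambda(t)g^2(t)\de t .
\end{equation}
For $t_k=kh$, this is the scheme of \citet{gaozhu} and \citet{kremling}. We denote the law of the output $\widehat Z_0$ by $\hat p$.

A change of variables reduces every choice of $f$ and $g$ to the heat flow. Let $\pi_w$ be the law of $\sqrt\alpha X_0+\sqrt wG$, with $G$ independent of $X_0$, and set $s_w=\nabla\log\pi_w$ and $H_w=\nabla s_w$. Then $\sqrt\alpha\lambda(t)X_t\sim\pi_{v(t)}$. The probability flow ODE becomes
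\begin{equation}\label{eq:flow}
\frac{\mathrm dY_w}{\mathrm dw}=-\frac12s_w(Y_w),
\end{equation}
and its flow carries the laws $\pi_w$ into one another. Regard $\lambda$ as a function $\bar\lambda(w)$ of the noise level $w=v(t)$, and let $\phi=2(\log\bar\lambda)'$. The rescaled iterates $x_k=\sqrt\alpha\lambda_k\widehat Z_k$ satisfy $x_K\sim\mathcal N(0,v_KI_d)$ and
\begin{equation}\label{eq:rescaled}
x_{k-1}=\Phi_k(x_k)+b_ke_k(x_k),\qquad \Phi_k=\mathrm{id}+b_ks_{v_k},\qquad b_k=\frac{\lambda_k}2\int_{v_{k-1}}^{v_k}\frac{\mathrm dw}{\bar\lambda(w)},
\end{equation}
where $e_k(x)=(\sqrt\alpha\lambda_k)^{-1}s_\theta(x/(\sqrt\alpha\lambda_k),t_k)-s_{v_k}(x)$ is the rescaled score error. We write $\Theta_k=\Phi_1\circ\dots\circ\Phi_k$ for the last $k$ steps with exact scores, and $\Theta_0=\mathrm{id}$. Table~\ref{tab:summary} previews our results.

\begin{table}[t]
\caption{Number of steps of a first-order sampler for $\sqrt\alpha\,\W_2\le\eps$ with exact scores and a centered target. The first two rows omit logarithms, Lipschitz constants and powers of $\kappa$. The last two omit only absolute constants. The lower bound concerns $d\ge\kappa^4$ and $\eps\ge e^{-c\kappa}$; see Section~\ref{sec:guide}.}\label{tab:summary}
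\centering\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
&Lipschitz score assumed&Steps\\\hline
\citet{kremling}&in space and time&$e^{\kappa/2}\sqrt d/\eps$\\
\citet{vardanyan}&no&$e^{\kappa/2}\sqrt d/\eps$\\
Corollary~\ref{cor:grid}&no&$(1+\kappa)(\sqrt d+\kappa^2)/\eps^2$\\\hline
Lower bound (Theorem~\ref{thm:lower})&&$\sqrt{\kappa d}/\eps^2$
\end{tabular}
\end{table}

\section{Weak concavity}\label{sec:weak}

\begin{definition}[Weak log-concavity]
Let $\alpha>0$ and $M\ge0$. A positive $C^1$ density $p$ is $(\alpha,M)$-weakly log-concave if, for all $x,y$ and $r=\norm{x-y}$,
\[
\ip{\nabla\log p(x)-\nabla\log p(y)}{x-y}\le-\alpha r^2+2\sqrt M\,r\tanh\big(\tfrac12\sqrt M\,r\big).
\]
We set $\kappa=M/\alpha$ and $D=\sqrt d+\kappa^2$.
\end{definition}

\noindent Dividing a random vector by $\sigma$ multiplies both $\alpha$ and $M$ by $\sigma^2$. Thus $\kappa$ is scale invariant, and $\pi_0$ is $(1,\kappa)$-weakly log-concave. The basic example is the mixture $\frac12\mathcal N(-\sqrt\kappa,1)+\frac12\mathcal N(\sqrt\kappa,1)$. In the rest of this section, $p_0$ is $(\alpha,M)$-weakly log-concave.

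\subsection{Propagation in time of weak log-concavity}

By \citet[Proposition~3]{kremling}, which builds on \citet{conforti}, the law $\pi_w$ is weakly log-concave with parameters $1/(1+w)$ and $\kappa/(1+w)^2$. Since $\tanh t\le\min\{t,1\}$, this gives
\begin{equation}\label{eq:prop}
\ip{s_w(x)-s_w(y)}{x-y}\le-\frac{r^2}{1+w}+\min\Big\{\frac{\kappa r^2}{(1+w)^2},\frac{2\sqrt\kappa\,r}{1+w}\Big\},\qquad r=\norm{x-y}.
\end{equation}
The first term of the minimum leads to the factor $e^{\kappa/2}$, and it is sharp at the origin in the basic example. The second term says that the flow expands only distances below $2\sqrt\kappa$. This has the following consequence.

\begin{lemma}[Lipschitz plus bounded]\label{lem:dec}
Every $(\alpha,M)$-weakly log-concave law is the law of $S(G)+B(G)$ for some maps $S,B$ such that $S$ is $2/\sqrt\alpha$-Lipschitz and $\norm B\le8\sqrt M/\alpha$ everywhere.
\end{lemma}

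\subsection{Higher derivatives of the score}

The derivatives of $s_w$ are cumulants of a posterior distribution, and this posterior is again weakly log-concave. Applying Lemma~\ref{lem:dec} to it separates the effect of the dimension from that of $\kappa$.

\begin{proposition}[Derivative bounds]\label{prop:deriv}
Let $w>0$, $\Sigma_w=I_d+wH_w$ and $m=\kappa w/(1+w)^2$. At every point, $\Sigma_w\succeq0$ and
\begin{align}
\norm{\Sigma_w}+\norm{\Sigma_w^2}+w^{3/2}\norm{\nabla H_w}+w^2\norm{\nabla^2H_w}&\le\frac{CD}{1+w},\label{eq:d1}\\
w^{3/2}\norm{\partial_zH_w}&\le C(1+m^{3/2})\norm z,\label{eq:d2}
\end{align}
where $\partial_z$ is the derivative along $z\in\R^d$. If $s_0$ is $L$-Lipschitz, $L\ge1+\kappa$ and $w\le1/L$, then also
\begin{equation}\label{eq:d3}
\norm{H_w}+\sqrt w\,\norm{\nabla H_w}\le CL\sqrt d .
\end{equation}
\end{proposition}

\section{Main result}\label{sec:main}

We work under three assumptions, on the target, the grid and the score model.

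\begin{assumption}[Regularity of the target]\label{ass:target}
The density $p_0$ is $(\alpha,M)$-weakly log-concave.
\end{assumption}

\noindent To benefit from smoothness when it is present, we fix $L\in[1+\kappa,\infty]$ such that $\nabla\log p_0$ is $\alpha L$-Lipschitz. The choice $L=\infty$, with $1/L=0$, is always allowed.

\begin{assumption}[Time grid]\label{ass:grid}
We have $\sum_{k=1}^K\log^2(u_k/u_{k-1})\le1/8$. Moreover, $\lambda_k\le2\lambda_{k-1}$ and $\kappa^{3/2}(v_k-v_{k-1})\le u_k^2$ for every $k$.
\end{assumption}

\noindent These restrictions do not involve the dimension. They imply
\begin{equation}\label{eq:basic}
u_k\le\tfrac32u_{k-1},\qquad\tfrac12(v_k-v_{k-1})\le b_k\le v_k-v_{k-1}.
\end{equation}

\begin{assumption}[Score-matching error]\label{ass:score}
For $k=1,\dots,K$, we have $\norm{s_\theta(\widehat Z_k,t_k)-\nabla\log p_{t_k}(\widehat Z_k)}_{L_2}\le\mathcal E$.
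\end{assumption}

\noindent This is the condition used by \citet{kremling}.

\subsection{Error bound for the Ornstein-Uhlenbeck process}

We begin with the setting of \citet[Theorem~6]{kremling}, where the bound is easiest to read.

\begin{theorem}[Error bound for the OU process]\label{thm:OU}
Let $f\equiv1$, $g\equiv\sqrt2$, $t_k=kh$ and $T\ge1$. Suppose that Assumptions~\ref{ass:target} and~\ref{ass:score} hold, that $L<\infty$, and that $(1+\alpha)^2(T+\kappa^{3/2})h\le c$. With $\rho=e^{-T}\norm{X_0}_{L_2}+(1+\alpha)\sqrt L\,Dh$,
\[
\W_2(\hat p,p_0)\le\frac C{\sqrt\alpha}\min\Big\{e^{\kappa/2}\rho,\ \sqrt{1+\kappa}\,(\rho+\sqrt\rho)\Big\}+\frac{Ce^{\kappa/2}T\mathcal E}{\sqrt{\min\{1,\alpha\}}}.
\]
\end{theorem}

\subsection{Error bound for general \textit{f} and \textit{g}}

The cost of the $k$-th step is measured by
\[
I_k=\int_{v_{k-1}}^{v_k}\frac{(w-v_{k-1})\,\zeta(w)}{w^{3/2}\sqrt{1+w}}\de w,\qquad
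\zeta(w)=\begin{cases}w\,(L+\phi(w)),&w\le1/L,\\[2pt] \frac1{1+w}+|1-w\phi(w)|,&w>1/L.\end{cases}
\]
We also set $\Gamma=\exp(\kappa\sum_kb_k/u_k^2)$. Since $b_k\le\frac12(v_k-v_{k-1})\lambda_k/\lambda_{k-1}$ and $\sum_k(v_k-v_{k-1})/(u_ku_{k-1})\le1$,
\begin{equation}\label{eq:Gamma}
\Gamma\le\exp\Big(\frac\kappa2\max_k\frac{\lambda_ku_{k-1}}{\lambda_{k-1}u_k}\Big).
\end{equation}

\begin{theorem}[Error bound for the probability flow ODE]\label{thm:main}
Suppose that Assumptions~\ref{ass:target}--\ref{ass:score} hold, and let
\[
\rho=\underbrace{\sqrt{\alpha/v_K}\,\norm{X_0}_{L_2}}_{\text{initialization}}+\underbrace{D\sum\nolimits_{k=1}^KI_k}_{\text{discretization}},\qquad
E_{\mathrm{sc}}=\Gamma\mathcal E\int_0^T\frac{\lambda(t)g^2(t)}{\sqrt{1+v(t)}}\de t .
\]
Then
\begin{align}
\W_2(\hat p,p_0)&\le\frac C{\sqrt\alpha}\min\Big\{\Gamma\rho,\ \sqrt{1+\kappa}\,(\rho+\sqrt\rho)\Big\}+CE_{\mathrm{sc}},\label{eq:W2}\\
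\W_1(\hat p,p_0)&\le\frac C{\sqrt\alpha}\sqrt{1+\kappa}\,\rho+CE_{\mathrm{sc}}.\label{eq:W1}
\end{align}
\end{theorem}

\noindent Under Assumption~\ref{ass:score} alone, we do not remove the factor $\Gamma$ from $E_{\mathrm{sc}}$. It can be removed if the score error is regular. In the next result, the small quantity $\mathcal E_*$ is measured under the true marginals.

\begin{theorem}[Regular score errors]\label{thm:regular}
Suppose that Assumptions~\ref{ass:target} and~\ref{ass:grid} hold, and compute $\rho$ with $L=\infty$. Assume that each $e_k$ is $C^1$ and that, for a sufficiently small absolute constant $c$,
\[
\sup_x\big(\sqrt{v_k}\norm{e_k(x)}+v_k\norm{\nabla e_k(x)}_\op\big)\le c,\qquad
\sqrt{v_k}\norm{e_k}_{L_2(\pi_{v_k})}+v_k\norm{\nabla e_k}_{L_2(\pi_{v_k})}\le\mathcal E_* .
\]
Then, with $\rho_*=\rho+(1+\log u_K)\mathcal E_*$,
\[
\W_2(\hat p,p_0)\le\frac C{\sqrt\alpha}\big(\sqrt{1+\kappa}+\log u_K\big)\big(\rho_*+\sqrt{\rho_*}\big).
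\]
\end{theorem}

\subsection{Comparison to earlier bounds and sharpness}

Theorem~\ref{thm:main} differs from \citet[Theorem~7]{kremling} in three ways.
\begin{enumerate}
\item The second term of the minimum in \eqref{eq:W2} and the first term of \eqref{eq:W1} are polynomial in $\kappa$. This is the main improvement.
\item Neither Lipschitz assumption is required, and the grid is arbitrary subject to Assumption~\ref{ass:grid}. That assumption is an additional restriction, but in the OU case it only asks for a polynomially small step size.
\item The term $\Gamma\rho$ recovers their first-order bound. In the OU case it does so without the factor $T$ in the discretization error. A bound of this type for a closely related scheme is already in \citet{vardanyan}.
\end{enumerate}

One might hope for a first-order bound in $\W_2$ with a polynomial constant. The next result rules this out. It covers $f=\alpha g^2/(2\ell)$ for $\ell\in[1,\infty]$, in which case $\bar\lambda^2(w)=1+w/\ell$ and $\phi(w)=1/(\ell+w)$. The variance-exploding case is $\ell=\infty$, and the variance-preserving case with $\alpha\ge1$ is $\ell=\alpha$.

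\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C$ such that, for $\alpha>0$, $\kappa\ge C$ and $d\ge\kappa^4$, some mixture $p_0$ of two centered Gaussians on $\R^d$ is $(\alpha,\alpha\kappa)$-weakly log-concave and has the following property. Let $f=\alpha g^2/(2\ell)$ with $\ell\in[1,\infty]$, let the grid satisfy Assumption~\ref{ass:grid}, and put
\[
\urho=\min\Big\{1,\ \sqrt d\sum_{k:\,v_{k-1}\ge\sqrt\kappa}I_k\Big\}.
\]
If $\sqrt d/v_K\le c\urho$, then the sampler with exact scores satisfies
\[
\W_2(\hat p,p_0)\ge c\sqrt{\kappa/\alpha}\,\min\big\{e^{c\kappa}\urho,\ \sqrt{\urho}\big\},\qquad \W_1(\hat p,p_0)\ge c\sqrt{\kappa/\alpha}\,\urho .
\]
Moreover, $\urho\ge\min\{1,\,c\min\{1,\ell/\sqrt\kappa\}\sqrt d/K\}$ whenever $v_K\ge4\sqrt\kappa$.
\end{theorem}

\noindent The condition on $v_K$ prevents the initialization error from cancelling the discretization error. The two components of $p_0$ concentrate on concentric shells, and the sampler moves a mass of order $\urho$ from one shell to the other.

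For an example with matching bounds, take $f\equiv0$ and $v_k=\sinh^4(k\tau)$, with $\sqrt d\,\tau\log(1/\tau)$ and $\tau$ small and $v_K$ of order $\tau^{-2}$. Each step above noise level one has $I_k$ of order $\tau^2$, and the remaining steps contribute $\mathcal O(\tau)$ in total. Hence $\rho$ and $\urho$ are both of order $\sqrt d\,\tau\log(1/\tau)$. So \eqref{eq:W1} is attained up to an absolute constant, and so is \eqref{eq:W2} as long as $\rho\ge e^{-2c\kappa}$.

\subsection{Guidelines for the choice of hyperparameters}\label{sec:guide}

It pays to match the stationary variance to $1/\alpha$, to take short steps near the data, and to take long steps at high noise.

\begin{corollary}[Step complexity]\label{cor:grid}
Let $f\equiv1$ and $g\equiv\sqrt{2/\alpha}$. For a sufficiently large absolute constant $n_0$, put
\[
t_k=\tfrac12\log\big(1+\vartheta(k/n)\big),\qquad\vartheta(y)=\frac{y^4}{(1-y)^2},\qquad n=K+n_0 .
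\]
Suppose that Assumptions~\ref{ass:target} and~\ref{ass:score} hold, $\sqrt\alpha\norm{\E X_0}\le D$ and $K\ge CD$. Then
\[
\sqrt\alpha\,\W_2(\hat p,p_0)\le C\min\bigg\{\frac{e^{\kappa/2}D}K,\ \sqrt{\frac{(1+\kappa)D}K}\bigg\}+\frac{Ce^{\kappa/2}\mathcal E\log K}{\sqrt\alpha}.
\]
The same bound holds for $\W_1$ with the minimum replaced by $\sqrt{1+\kappa}\,D/K$.
\end{corollary}

\noindent For $\eps\le1$, the accuracy $\sqrt\alpha\,\W_2\le\eps$ is therefore guaranteed by
\[
K\ge C(\sqrt d+\kappa^2)\min\Big\{\frac{1+\kappa}{\eps^2},\frac{e^{\kappa/2}}\eps\Big\},\qquad\mathcal E\le\frac{c\sqrt\alpha\,e^{-\kappa/2}\eps}{\log K}.
\]
In the setting of Theorem~\ref{thm:regular}, it suffices that $D/K+\mathcal E_*\log K\le c\eps^2/(\kappa+\log^2K)$, so that all requirements are polynomial.

Conversely, let $\kappa\ge C$, $d\ge\kappa^4$ and $e^{-c\kappa}\le\eps\le1$. By Theorem~\ref{thm:lower}, every grid that satisfies Assumption~\ref{ass:grid} and $v_K\ge C(\sqrt\kappa K+\sqrt d)$ needs $K\ge c\sqrt{\kappa d}/\eps^2$ steps. If $\ell\ge\sqrt\kappa$, it needs $K\ge c\kappa\sqrt d/\eps^2$. In this range, the powers of $d$ and $\eps$ in Corollary~\ref{cor:grid} are optimal.

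\section{Proof of the main result}\label{sec:proof}

The proof has three ingredients, which are established in Appendix~\ref{app:main}. The first says that the numerical flow, whatever its Lipschitz constant, adds at most $C\sqrt\kappa$ to any distance.

\begin{proposition}[Stability at two scales]\label{prop:stab}
Under Assumptions~\ref{ass:target} and~\ref{ass:grid}, for $0\le k\le K$ and $r=\norm{x-y}$,
\begin{align}
\norm{\Theta_k(x)-\Theta_k(y)}&\le Cu_k^{-1/2}\min\{\Gamma,e^{\kappa v_k}\}\,r,\label{eq:fine}\\
\norm{\Theta_k(x)-\Theta_k(y)}&\le Cu_k^{-1/2}\big(r+\sqrt{\kappa v_k}\big).\label{eq:coarse}
\end{align}
\end{proposition}

\noindent The second says that one step is accurate in the Hellinger distance as well as in $\W_2$.

\begin{proposition}[Local discretization error]\label{prop:local}
Under Assumptions~\ref{ass:target} and~\ref{ass:grid}, let $\mu_{k-1}=(\Phi_k)_\#\pi_{v_k}$ for $1\le k\le K$. Then
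\[
u_{k-1}^{-1/2}\,\W_2(\mu_{k-1},\pi_{v_{k-1}})\le CDI_k .
\]
If $v_{k-1}>1/L$, then also $(v_{k-1}/u_{k-1})^{1/2}\,d_H(\mu_{k-1},\pi_{v_{k-1}})\le CDI_k$.
\end{proposition}

\noindent An optimal coupling moves almost every point, so it would pay the additive term in \eqref{eq:coarse} at every step. A maximal coupling moves few points but gives no control on how far they travel. The third ingredient is a coupling that moves rarely and not too far.

\begin{lemma}[Relay coupling]\label{lem:relay}
Let $\mu,\nu$ have positive densities and finite second moments. Let $r>0$ and $\delta=d_H(\mu,\nu)+\W_2(\mu,\nu)/r$. There is a coupling $(U,V)$ of $\mu$ and $\nu$ for which $N=\mathbf 1_{\{U\ne V\}}+\norm{U-V}/r$ satisfies
\[
\norm{\E[N\mid U]}_{L_2}\le7\delta,\qquad\E N^2\le30\delta+2\delta^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work with the rescaled iterates \eqref{eq:rescaled}, which multiplies distances by $\sqrt\alpha$.

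\emph{Score error.} We have
\[
\Theta_K(x_K)-x_0=\sum_{k=1}^K\big[\Theta_{k-1}(\Phi_k(x_k))-\Theta_{k-1}(x_{k-1})\big].
\]
Assumption~\ref{ass:score} gives $\norm{\Phi_k(x_k)-x_{k-1}}_{L_2}\le\frac12\sqrt\alpha\,\mathcal E\int_{t_{k-1}}^{t_k}\lambda g^2\de t$. By \eqref{eq:fine} and \eqref{eq:basic}, it follows that $\norm{\Theta_K(x_K)-x_0}_{L_2}\le C\sqrt\alpha E_{\mathrm{sc}}$. It remains to compare $(\Theta_K)_\#\mu_K$ with $\pi_0$, where $\mu_K=\mathcal N(0,v_KI_d)$.

\emph{Local errors.} For $0\le k\le K$, set
\[
\mathsf w_k=u_k^{-1/2}\,\W_2(\mu_k,\pi_{v_k}),\qquad\mathsf h_k=(v_k/u_k)^{1/2}\,d_H(\mu_k,\pi_{v_k}),
\]
and let $\mathcal K=\{k:v_k>1/(1+\kappa)\}$. Sharing the Gaussian noise shows that $\W_2(\mu_K,\pi_{v_K})\le\sqrt\alpha\norm{X_0}_{L_2}$. By convexity, $\mathrm{KL}(\pi_{v_K}\,\|\,\mu_K)\le\alpha\norm{X_0}_{L_2}^2/(2v_K)$. Together with Proposition~\ref{prop:local} and $L\ge1+\kappa$, this yields
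\begin{equation}\label{eq:budget}
\sum_{k=0}^K\mathsf w_k+\sum_{k\in\mathcal K}\mathsf h_k\le C\rho .
\end{equation}

\emph{A corrected chain.} Choose a coupling of $\mu_k$ and $\pi_{v_k}$ for each $k$. Draw $U_K\sim\mu_K$. For $k=K,\dots,0$, draw $V_k$ given $U_k$ according to the $k$-th coupling, using fresh randomness, and put $U_{k-1}=\Phi_k(V_k)$ if $k\ge1$. Then $U_k\sim\mu_k$ and $V_k\sim\pi_{v_k}$ for all $k$. Since $\Theta_k(V_k)=\Theta_{k-1}(U_{k-1})$,
\begin{equation}\label{eq:tele}
\Theta_K(U_K)-V_0=\sum_{k=0}^K\big[\Theta_k(U_k)-\Theta_k(V_k)\big].
\end{equation}
If all couplings are $\W_2$-optimal, then \eqref{eq:fine} and \eqref{eq:budget} bound the $L_2$-norm of this sum by $C\Gamma\rho$. This gives the first term of the minimum.

\emph{The polynomial bound.} Keep the optimal couplings for $k\notin\mathcal K$. For these indices $e^{\kappa v_k}\le e$, so they contribute at most $C\rho$ to \eqref{eq:tele} in $L_2$.

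For $k\in\mathcal K$, the law $\mu_k$ has a positive density. Indeed, if $k<K$, then $\nabla\Phi_{k+1}\succeq(v_k/v_{k+1})I_d$ by \eqref{eq:basic} and $H_w\succeq-I_d/w$, so $\Phi_{k+1}$ is a diffeomorphism. Put $\Lambda=\sqrt{1+\kappa}$ and apply Lemma~\ref{lem:relay} with $r=\Lambda\sqrt{v_k}$. Denote the resulting quantities by $N_k$ and $\delta_k$, and let $\chi_k=\Lambda\sqrt{v_k/u_k}\le\Lambda$. The $k$-th summand in \eqref{eq:tele} vanishes when $U_k=V_k$, so \eqref{eq:coarse} and \eqref{eq:budget} give
\[
\norm{\Theta_k(U_k)-\Theta_k(V_k)}\le C\chi_kN_k,\qquad\sum_{k\in\mathcal K}\chi_k\delta_k=\sum_{k\in\mathcal K}(\Lambda\mathsf h_k+\mathsf w_k)\le C\Lambda\rho .
\]
Since $\E N_k\le7\delta_k$, taking expectations proves \eqref{eq:W1}.

By the Markov property, the variables $N_k-\E[N_k\mid U_k]$ are martingale differences in the order in which the chain runs. They are therefore orthogonal, and
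\[
\Big\lVert\sum_{k\in\mathcal K}\chi_kN_k\Big\rVert_{L_2}\le7\sum_{k\in\mathcal K}\chi_k\delta_k+\Big(\sum_{k\in\mathcal K}\chi_k^2(30\delta_k+2\delta_k^2)\Big)^{1/2}\le C\Lambda(\rho+\sqrt\rho).
\]
This proves \eqref{eq:W2}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under weak log-concavity, the probability flow can stretch short distances exponentially, yet its discretization needs only polynomially many steps. The reason is that the stretching saturates and that a local error changes the law of the iterate very little. In the worst case, the 2-Wasserstein error has order $1/2$ at moderate accuracy and order $1$ only at exponentially high accuracy.

Some gaps remain. For the schedule of Corollary~\ref{cor:grid}, our upper and lower bounds on $K$ differ by a factor $\sqrt\kappa$. We do not claim that the term $\kappa^2$ in $D$ is optimal, and we have not determined the best exponent in the first-order regime. It would also be useful to weaken the regularity of the score error required in Theorem~\ref{thm:regular}.

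\appendix
\section*{Appendix}
The proofs are arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:weak} proves Lemma~\ref{lem:dec} and Proposition~\ref{prop:deriv}.
\item Appendix~\ref{app:OU} derives Theorem~\ref{thm:OU} and Corollary~\ref{cor:grid} from Theorem~\ref{thm:main}.
\item Appendix~\ref{app:main} proves the three ingredients of Section~\ref{sec:proof} and Theorem~\ref{thm:regular}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Consequences of Assumption~\ref{ass:target}}\label{app:weak}

We first recall some standard identities. Given $y\in\R^d$ and $w>0$, let $X$ have the posterior density proportional to $\pi_0(x)e^{-\norm{x-y}^2/(2w)}$, and put $W=X/\sqrt w$. This is an exponential family with natural parameter $y/w$. Writing $\cum_j$ for the $j$-th cumulant tensor, we therefore have
\begin{equation}\label{eq:tweedie}
\Sigma_w(y)=\Cov(W),\qquad w^{3/2}\nabla H_w(y)=\cum_3(W),\qquad w^2\nabla^2H_w(y)=\cum_4(W).
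\end{equation}
In particular $H_w\succeq-I_d/w$. Together with \eqref{eq:prop}, this shows that $s_w$ is Lipschitz, locally uniformly in $w>0$. The flow \eqref{eq:flow} is thus well defined on $(0,\infty)$.

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
By scaling, it suffices to treat $\pi_0$. By \eqref{eq:prop}, the distance $r_w$ between two distinct solutions of \eqref{eq:flow} satisfies
\[
r_w'\ge\frac{r_w-2\sqrt\kappa}{2(1+w)},\qquad r_w'\ge\frac{r_w}2\Big(\frac1{1+w}-\frac\kappa{(1+w)^2}\Big).
\]
The first inequality says that $(r_w-2\sqrt\kappa)/\sqrt{1+w}$ is non-decreasing. Let $F_n(x)$ be the value at level $1/n$ of the solution that equals $\sqrt{1+n}\,x$ at level $n$. Integrating both inequalities gives
\[
\norm{F_n(x)-F_n(y)}\le\min\Big\{\sqrt{1+1/n}\,\norm{x-y}+2\sqrt\kappa,\ \sqrt2\,e^{\kappa/2}\norm{x-y}\Big\}.
\]
The vector $(\sqrt\alpha X_0+\sqrt nG)/\sqrt{1+n}$ converges to $G$ in $L_2$, and $F_n$ maps its law to $\pi_{1/n}$. Since the $F_n$ are uniformly Lipschitz, $F_n(G)$ converges in law to $\pi_0$, and $F_n(0)$ is bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges to a map $F$ with $F(G)\sim\pi_0$ and $\norm{F(x)-F(y)}\le\norm{x-y}+2\sqrt\kappa$.

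If $\kappa=0$, take $S=F$. Otherwise, $F$ is $2$-Lipschitz on a maximal $2\sqrt\kappa$-separated set. By Kirszbraun's theorem, this restriction extends to a $2$-Lipschitz map $S$ on $\R^d$. Every point lies within $2\sqrt\kappa$ of the set, so $B=F-S$ satisfies $\norm B\le4\sqrt\kappa+4\sqrt\kappa$.
\end{proof}

\begin{lemma}[Cumulants]\label{lem:cum}
Let $W=S+B$, where $S$ is an $a$-Lipschitz function of $G$ and $\norm B\le\beta$. For $n\in\{1,2,3\}$ and any square-integrable scalar $Y$, the joint cumulant of $n$ copies of $W$ and $Y$ satisfies
\begin{equation}\label{eq:cumY}
\norm{\cum(W,\dots,W,Y)}\le C(a+\beta)^n\sqrt{\Var Y}.
\end{equation}
Moreover, $\norm{\cum_j(W)}\le C(a^j\sqrt d+\beta^j)$ for $j\in\{2,3,4\}$, and $\norm{\Cov(W)^2}\le C(a^4\sqrt d+\beta^4)$.
\end{lemma}

\begin{proof}
At the cost of doubling $\beta$, assume that $S$ and $B$ are centered. Let $W^1,\dots,W^n\in\{S,B\}$, with $S$ occurring $i$ times. We claim that
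\begin{equation}\label{eq:mixed}
\norm{\cum(W^1,\dots,W^n,Y)}\le Ca^i\beta^{n-i}\sqrt{\Var Y}.
\end{equation}
For an $n$-tensor $A$, we have $\ip A{\cum(W^1,\dots,W^n,Y)}=\Cov(P_A,Y)$. Here $P_A=\ip A{W^1\otimes\dots\otimes W^n}$ if $n\le2$. If $n=3$, one subtracts from this expression the three terms in which a pair of factors is replaced by its expectation. It suffices to show that $\sqrt{\Var P_A}\le Ca^i\beta^{n-i}\norm A$.

Suppose that $i=n$. The Gaussian Poincar\'e inequality gives $\Var P(S)\le a^2\E\norm{\nabla P(S)}^2$ for every polynomial $P$, which settles $n=1$. For $n=2,3$, each partial derivative of $P_A$ is a sum of $n$ terms $P_{A'}-\E P_{A'}$, where the $A'$ are slices of $A$ of order $n-1$. Induction gives $\sqrt{\Var P_A}\le n!\,a^n\norm A$.

Suppose that $i<n$. The case $n=1$, applied to the coordinates $Y=B_l$, gives $\norm{\E[S\otimes B]}\le a\beta$. Clearly $\norm{\E[B\otimes B]}\le\beta^2$. If the factors are $S,S,B$ in some order, two of the terms of $P_A$ combine, up to a permutation of indices, to $\ip A{(S\otimes S-\E[S\otimes S])\otimes B}$. The previous paragraph, applied to slices of $A$, bounds the $L_2$-norm of this term by $2a^2\beta\norm A$. Every other term, in this and all remaining cases, has at most one factor $S$ outside an expectation. Contracting $A$ with that factor gives a tensor of $L_2$-norm at most $a\norm A$, and the other factors are bounded pointwise. This proves \eqref{eq:mixed}, and \eqref{eq:cumY} follows by multilinearity.

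Now expand $\cum_j(S+B)$. In each term that contains $B$, apply \eqref{eq:mixed} with $Y=B_l$ and use $\sum_l\Var B_l\le\beta^2$. In the remaining term, take $Y=S_l$ and use $\sum_l\Var S_l\le a^2d$. We get
\[
\norm{\cum_j(W)-\cum_j(S)}\le C(a+\beta)^j,\qquad\norm{\cum_j(S)}\le Ca^j\sqrt d .
\]
The bound on $\Cov(W)^2$ follows by squaring this decomposition for $j=2$ and using $\norm{\Cov S}_\op\le a^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deriv}]
The posterior law of $X$ is $(1+1/w,\kappa)$-weakly log-concave, so that of $W$ is $(1+w,\kappa w)$-weakly log-concave. By Lemma~\ref{lem:dec}, we may apply Lemma~\ref{lem:cum} with $a^2=4/(1+w)$ and $\beta^2=64m\le64\kappa/(1+w)$. Since $\kappa^{j/2}\le D$ for $j\le4$, \eqref{eq:tweedie} yields \eqref{eq:d1}. Taking $n=2$ and $Y=\ip zW$ in \eqref{eq:cumY} yields \eqref{eq:d2}.

If $s_0$ is Lipschitz, integration by parts gives $s_w(y)=\E s_0(X)$. Differentiating in $y$,
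\[
H_w=w^{-1/2}\cum(W,s_0(X)),\qquad\nabla H_w=w^{-1}\cum(W,W,s_0(X)).
\]
For $w\le1/L$, we have $a+\beta\le10$ and $\tr\Cov(s_0(X))\le L^2w\tr\Cov(W)\le CL^2wd$. Applying \eqref{eq:cumY} to the coordinates of $s_0(X)$ proves \eqref{eq:d3}.
\end{proof}

\section{Error bounds for the Ornstein-Uhlenbeck process}\label{app:OU}

\begin{proof}[Proof of Theorem~\ref{thm:OU}]
Here $\lambda=e^t$, $v=\alpha(e^{2t}-1)$, $v'=2(\alpha+v)$ and $\phi(w)=1/(\alpha+w)$. Both $\log(u_k/u_{k-1})$ and $(v_k-v_{k-1})/u_k$ are at most $2(1+\alpha)h$. The condition on $h$ therefore implies Assumption~\ref{ass:grid}. By \eqref{eq:Gamma}, it also gives $\Gamma\le\exp(e^h\kappa/2)\le Ce^{\kappa/2}$.

On the $k$-th step, $w-v_{k-1}\le2h(\alpha+w)$. Moreover, $(\alpha+w)\zeta(w)\le2(1+\alpha)\min\{Lw,1\}$. Hence
\[
\sum_kI_k\le4(1+\alpha)h\int_0^\infty\min\{Lw,1\}\,w^{-3/2}\de w=16(1+\alpha)\sqrt L\,h .
\]
Finally, $\sqrt{\alpha/v_K}\le2e^{-T}$ and $1+v(t)\ge\min\{1,\alpha\}e^{2t}$. The claim follows from Theorem~\ref{thm:main}.
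\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Take $L=\infty$. Here $\lambda^2=1+v$, so $v_k=\vartheta(k/n)$, $\zeta(w)=2/(1+w)$, and $\Gamma\le e^{\kappa/2}$ by \eqref{eq:Gamma}. The function $\vartheta$ is increasing and convex. Considering $y\le1/2$ and $y>1/2$ separately shows that
\[
1+\vartheta\ge c(1-y)^{-2},\qquad\vartheta'\le C(1-y)^{-3},\qquad\vartheta'\le C(\vartheta^{3/4}+\vartheta^{3/2}).
\]
The first two bounds give $\log(u_k/u_{k-1})\le C/(n-k)$ and $(v_k-v_{k-1})/u_k^2\le C/n$. Assumption~\ref{ass:grid} thus holds for large $n_0$ and $K\ge CD$. The third bound gives $w-v_{k-1}\le C(w^{3/4}+w^{3/2})/n$ on the $k$-th step, so
\[
\sum_kI_k\le\frac Cn\int_0^\infty\frac{w^{-3/4}+1}{(1+w)^{3/2}}\de w\le\frac CK .
\]
We have $cK^2\le v_K\le K^2$, and Lemma~\ref{lem:dec} gives $\sqrt\alpha\norm{X_0}_{L_2}\le D+2\sqrt d+8\sqrt\kappa\le CD$. Therefore $\rho\le CD/K\le1$ and $E_{\mathrm{sc}}=2\Gamma\mathcal ET/\alpha$ with $T\le C\log K$. Theorem~\ref{thm:main} completes the proof.
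\end{proof}

\section{Proof of the main result}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:stab}}

Since $b_j\le v_j$, the bound $H_w\succeq-I_d/w$ and \eqref{eq:prop} give
\[
0\preceq\nabla\Phi_j\preceq\big(1-b_j/u_j+\kappa b_j/u_j^2\big)I_d .
\]
Let $l_j=\log(u_j/u_{j-1})$. By \eqref{eq:basic}, $b_j/u_j\ge\frac12(1-e^{-l_j})\ge\frac12l_j-\frac14l_j^2$. Assumption~\ref{ass:grid} then yields
\begin{equation}\label{eq:product}
\exp\Big(-\sum_{j\le k}b_j/u_j\Big)\le Cu_k^{-1/2}.
\end{equation}
Since $\sum_{j\le k}b_j\le v_k$, multiplying the Lipschitz constants proves \eqref{eq:fine}.

For \eqref{eq:coarse}, note that $\Phi_j=\nabla\psi$ for a convex function $\psi$. Put $a=1-b_j/u_j>0$ and $\beta=2\sqrt\kappa\,b_j/u_j$. Integrating \eqref{eq:prop} along a segment gives, for all $y$ and $z$,
\[
0\le\psi(y+z)-\psi(y)-\ip{\Phi_j(y)}z\le\tfrac a2\norm z^2+\beta\norm z .
\]
Let $\norm z=r=\norm{x-y}$. Bounding $\psi(y+z)$ from below by the tangent at $x$ and from above by this display,
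\[
\ip{\Phi_j(x)-\Phi_j(y)}z\le\big[\psi(y)-\psi(x)-\ip{\Phi_j(x)}{y-x}\big]+\tfrac a2r^2+\beta r\le ar^2+2\beta r .
\]
Maximizing over $z$, we obtain
\begin{equation}\label{eq:onestep}
\norm{\Phi_j(x)-\Phi_j(y)}\le(1-b_j/u_j)\,r+4\sqrt\kappa\,b_j/u_j .
\end{equation}
Iterating and using \eqref{eq:product},
\[
\norm{\Theta_k(x)-\Theta_k(y)}\le\frac{Cr}{\sqrt{u_k}}+C\sqrt\kappa\sum_{j\le k}\frac{u_j-u_{j-1}}{u_j\sqrt{u_{j-1}}}.
\]
The last sum is at most $2\sum_{j\le k}(u_{j-1}^{-1/2}-u_j^{-1/2})=2(1-u_k^{-1/2})\le2\sqrt{v_k/u_k}$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

Write $\norm\cdot_w$ for the norm of $L_2(\pi_w)$. Let $\dv_w\xi=\dv\xi+\ip{s_w}\xi$ be the weighted divergence, applied row by row to matrices. For a smooth, compactly supported vector field $\xi$, two integrations by parts give $\norm{\dv_w\xi}_w^2=\int[\tr((\nabla\xi)^2)-\ip\xi{H_w\xi}]\de\pi_w$. Hence
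\begin{equation}\label{eq:bochner}
\norm{\dv_w\xi}_w\le\norm{\nabla\xi}_w+w^{-1/2}\norm\xi_w .
\end{equation}
Cutoff functions and Fatou's lemma extend \eqref{eq:bochner} to every smooth $\xi$.

\emph{Interpolation.} For $w\in[v_{k-1},v_k]$, let
\[
b(w)=\frac{\bar\lambda(w)}2\int_{v_{k-1}}^w\frac{\mathrm dz}{\bar\lambda(z)},\qquad\Psi_w=\mathrm{id}+b(w)s_w,\qquad q_w=(\Psi_w)_\#\pi_w .
\]
The curve $q_w$ joins $\pi_{v_{k-1}}$ to $\mu_{k-1}$. We have $\frac12(w-v_{k-1})\le b(w)\le w-v_{k-1}$ and $b'=\frac12+\frac12\phi b$. The heat equation gives $\partial_ws_w-\frac12H_ws_w=\frac12\dv_wH_w$. Along a solution of \eqref{eq:flow}, it follows that
\begin{equation}\label{eq:residual}
\frac{\mathrm d}{\mathrm dw}\Psi_w(Y_w)=\frac{b(w)}2R_w(Y_w),\qquad R_w=\dv_wA_w,\qquad A_w=H_w+\phi(w)I_d .
\end{equation}

\emph{Size of $R_w$.} Let $w>1/L$. Since $wA_w=\Sigma_w-(1-w\phi)I_d$ and $wH_w=\Sigma_w-I_d$, \eqref{eq:d1} gives
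\[
w\norm{A_w}+w^2\norm{A_wH_w}\le CD\zeta(w).
\]
The $j$-th column of $\nabla R_w$ is the sum of $\dv_w(\partial_jH_w)$ and the $j$-th column of $A_wH_w$. Thus \eqref{eq:bochner} and \eqref{eq:d1} yield
\begin{equation}\label{eq:R}
\norm{R_w}_w\le CD\zeta(w)w^{-3/2},\qquad\norm{\nabla R_w}_w\le CD\zeta(w)w^{-2}.
\end{equation}
The first of these bounds also holds for $w\le1/L$, by \eqref{eq:bochner} and \eqref{eq:d3}.

\emph{Wasserstein distance.} Take $Y_w\sim\pi_w$ and integrate \eqref{eq:residual} to get
\[
\W_2(\mu_{k-1},\pi_{v_{k-1}})\le CD\int_{v_{k-1}}^{v_k}(w-v_{k-1})\zeta(w)w^{-3/2}\de w .
\]
For $k=1$, we integrate from a positive level and let it tend to zero. This is legitimate because $b(w)\norm{s_w}_w\le\sqrt{wd}$, so that $q_w\to\pi_0$ in $\W_2$. The first claim follows from \eqref{eq:basic}.

\emph{Hellinger distance.} Let $v_{k-1}>1/L$. Since $v_{k-1}/u_{k-1}\le w/(1+w)$ on the step, it suffices to show that
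\begin{equation}\label{eq:hell}
d_H(\mu_{k-1},\pi_{v_{k-1}})\le CD\int_{v_{k-1}}^{v_k}(w-v_{k-1})\zeta(w)w^{-2}\de w .
\end{equation}
If $v_k>2v_{k-1}$, then \eqref{eq:basic} forces $v_k\le2$, so $\zeta\ge1/3$ on the step. The integral is then at least $(\log2-\frac12)/3$, and \eqref{eq:hell} follows from $d_H\le\sqrt2$. We record that in this case
\begin{equation}\label{eq:large}
(v_{k-1}/u_{k-1})^{1/2}\le CI_k .
\end{equation}

Now let $v_k\le2v_{k-1}$. Then $b(w)\le w/2$, so $J_w=\nabla\Psi_w\succeq\frac12I_d$ and $\Psi_w$ is a diffeomorphism. Assumption~\ref{ass:grid} gives $m^{3/2}b(w)/w\le\kappa^{3/2}b(w)/(1+w)^2\le9/4$. Hence \eqref{eq:d2} implies
\begin{equation}\label{eq:J}
\norm{\partial_zJ_w}\le Cw^{-1/2}\norm z .
\end{equation}
Put $\xi_w=\frac12b(w)J_w^{-1}R_w$. By \eqref{eq:residual}, the positive density $q_w$ solves the continuity equation with velocity $(J_w\xi_w)\circ\Psi_w^{-1}$. A change of variables turns this equation into $(\partial_w\log q_w)\circ\Psi_w=-\dv_w\xi_w$. Therefore
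\[
\norm{\partial_w\sqrt{q_w}}_{L_2(\mathrm dx)}=\tfrac12\norm{\dv_w\xi_w}_w .
\]
The tensor $\nabla J_w$ is symmetric, so $\nabla\xi_w=J_w^{-1}(\frac12b(w)\nabla R_w-\partial_{\xi_w}J_w)$. Combining \eqref{eq:bochner}, \eqref{eq:J} and \eqref{eq:R},
\[
\norm{\dv_w\xi_w}_w\le Cb(w)\big(\norm{\nabla R_w}_w+w^{-1/2}\norm{R_w}_w\big)\le CD\,b(w)\zeta(w)w^{-2}.
\]
Integration over $w$ proves \eqref{eq:hell}. \qed

\subsection{Proof of Lemma~\ref{lem:relay}}

We may assume $\delta>0$. Let $F$ be the Brenier map from $\mu$ to $\nu$, and put
\[
l(x)=\norm{F(x)-x}/r,\qquad\eta=e^{-\delta-l}\min\{\mu,\nu\},\qquad q=\eta/\nu .
\]
Draw $U\sim\mu$. With probability $(\eta/\mu)(U)$, set $V=U$. Otherwise, move to $F(U)$. After each arrival at a point $y$, move on to $F(y)$ with probability $q(y)$, and otherwise stop and set $V=y$. Since $q\le e^{-\delta}$, the procedure ends almost surely.

\emph{Law of $V$.} For a finite signed measure $\sigma$, let $P\sigma=q\cdot F_\#\sigma$. This linear operator shrinks the total variation norm by at least the factor $e^{-\delta}$, and $P\mu=\eta$. The starting point of move number $n+1$ has the sub-probability law $P^n(\mu-\eta)=P^n\mu-P^{n+1}\mu$. These measures sum to $\mu$ over $n\ge0$. The arrival points therefore have total intensity $F_\#\mu=\nu$, and the law of $V$ is $\eta+(1-q)\nu=\nu$.

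\emph{Moments.} Condition on $U=x$ and on a first move being made. Let $Q$ be the total length of the later moves, divided by $r$. At least $n$ later moves occur with probability at most $\exp(-\sum_{i=1}^nl(F^i(x)))$. Taking the first $n$ for which this sum exceeds $t$, if there is one, shows that $\mathbb P(Q>t)\le e^{-t}$. Thus $\E Q\le1$ and $\E(1+Q)^2\le5$.

Let $a=1-\eta/\mu\in[0,1]$ be the probability of a first move. If there is one, then $N\le1+l(U)+Q$, and otherwise $N=0$. Hence
\[
\E[N\mid U]\le2a(U)+l(U),\qquad\E[N^2\mid U]\le10a(U)+2l(U)^2 .
\]
Finally, $a\le\delta+l+(1-\nu/\mu)_+\le\delta+l+2|1-\sqrt{\nu/\mu}|$. Since $\norm l_{L_2(\mu)}=\W_2(\mu,\nu)/r\le\delta$, we get $\norm a_{L_2(\mu)}\le3\delta$, and both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

We run the corrected chain of Section~\ref{sec:proof} with the learned maps $\widehat\Phi_k=\Phi_k+b_ke_k$, their compositions $\widehat\Theta_k$, and the laws $\hat\mu_{k-1}=(\widehat\Phi_k)_\#\pi_{v_k}$ and $\hat\mu_K=\mu_K$. The rescaled output is now exactly $\widehat\Theta_K(x_K)$. We take $\mathcal K=\{1,\dots,K\}$ and $\Lambda=\sqrt{1+\kappa}+\log u_K$. It suffices to check \eqref{eq:coarse} with $\Lambda$ in place of $\sqrt\kappa$, and \eqref{eq:budget} with $\rho_*$ in place of $\rho$. Both rest on the estimate
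\begin{equation}\label{eq:logsum}
\sum_{j\le k}\frac{b_j}{\sqrt{v_ju_{j-1}}}\le C\int_0^{v_k}\frac{\mathrm dw}{\sqrt{w(1+w)}}\le C\sqrt{v_k/u_k}\,(1+\log u_k).
\end{equation}

\emph{Stability.} The map $\widehat\Phi_j$ satisfies \eqref{eq:onestep} with an extra additive term $2b_j/\sqrt{v_j}$. Iterating as before and using \eqref{eq:logsum} gives $\norm{\widehat\Theta_k(x)-\widehat\Theta_k(y)}\le Cu_k^{-1/2}(\norm{x-y}+\Lambda\sqrt{v_k})$.

\emph{Wasserstein terms.} We have $\W_2(\hat\mu_{k-1},\mu_{k-1})\le b_k\mathcal E_*/\sqrt{v_k}$. By \eqref{eq:logsum}, the sum of the $\mathsf w_k$ grows by at most $C(1+\log u_K)\mathcal E_*$.

\emph{Hellinger terms.} Let $k\ge2$. If $v_k>2v_{k-1}$, we couple $\hat\mu_{k-1}$ and $\pi_{v_{k-1}}$ optimally. This coupling satisfies the conclusion of Lemma~\ref{lem:relay} with $d_H$ replaced by $1$. By \eqref{eq:large}, the corresponding term in \eqref{eq:budget} is at most $CI_k$.

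If $v_k\le2v_{k-1}$, drop the index $k$ and write $\Phi^{-1}\circ\widehat\Phi=\mathrm{id}+z$ and $J=\nabla\Phi\succeq\frac12I_d$. Then $\norm z\le2b\norm e$ and
\[
\nabla z(x)=J(x+z(x))^{-1}\big[J(x)-J(x+z(x))+b\nabla e(x)\big].
\]
By \eqref{eq:J}, $\norm{\nabla z}\le Cb(v^{-1/2}\norm e+\norm{\nabla e})$, and the same holds with operator norms. For small $c$, it follows that $\norm{\nabla z}_\op\le1/2$. Thus $\mathrm{id}+z$ is a diffeomorphism, $\hat\mu_{k-1}$ has a positive density, and $\log\det(I_d+\nabla z)\ge\dv z-\norm{\nabla z}^2$. Using $H_v\succeq-I_d/v$ and $\int\dv_vz\de\pi_v=0$, we obtain
\begin{align*}
\mathrm{KL}(\hat\mu_{k-1}\,\|\,\mu_{k-1})&=\int\big[\log\pi_v(x)-\log\pi_v(x+z(x))-\log\det(I_d+\nabla z(x))\big]\de\pi_v(x)\\
&\le\frac{\norm z_v^2}{2v}+\norm{\nabla z}_v^2\le C\Big(\frac{b\,\mathcal E_*}v\Big)^2 .
\end{align*}
So $\mathsf h_{k-1}$ grows by at most $Cb_k\mathcal E_*/\sqrt{v_ku_{k-1}}$. Summing with \eqref{eq:logsum} completes the proof. \qed

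\section{Sharpness of the main result}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In rescaled coordinates, let $\gamma=\sqrt\kappa/16$ and
\[
\pi_0=\tfrac12\mathcal N(0,\sigma_1^2I_d)+\tfrac12\mathcal N(0,\sigma_2^2I_d),\qquad\sigma_1^2=\tfrac12-\gamma/\sqrt d\ge\tfrac14,\qquad\sigma_2^2=\tfrac12 .
\]
At level $w$, put $u=1+w$, $a_i=1/(\sigma_i^2+w)$ and $\Delta=a_1-a_2$. Then $1/u\le a_2\le a_1\le4/u$ and $\Delta=a_1a_2\gamma/\sqrt d$. Given a point $x$ with $r=\norm x$, consider the posterior law of the precision, which takes the values $a_1$ and $a_2$. Let $\bar a$ be its mean, and let $m_2\le\Delta^2$ and $|m_3|\le\Delta^3$ be its second and third central moments. We have $s_w=-\bar ax$, $\nabla\bar a=-m_2x$ and $\nabla m_2=-m_3x$. Hence $H_w=-\bar aI_d+m_2xx^\top$, and the field in \eqref{eq:residual} is
\begin{equation}\label{eq:Xi}
R_w(x)=\Xi\,x,\qquad\Xi=\bar a(\bar a-\phi)+m_2(d+2-\bar ar^2)-m_3r^2 .
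\end{equation}

\emph{Step 1: weak log-concavity.} Let $w=0$, so that $4\gamma\le\Delta\sqrt d\le8\gamma$. The posterior weight of the first component is $\omega=(1+e^{\Delta(r^2-r_*^2)/2})^{-1}$, where $r_*^2=d\log(a_1/a_2)/\Delta\le d/2$. Thus $r^2\omega\le r_*^2+1/\Delta\le d$. It follows that $\norm{s_0(x)+2x}=\Delta r\omega\le8\gamma$. Since $m_2\le\Delta^2\omega$, it also follows that $H_0\preceq(64\gamma^2-2)I_d$. For $t=\norm{x-y}$, these two bounds give
\[
\ip{s_0(x)-s_0(y)}{x-y}\le-2t^2+t\min\{\kappa t/4,\sqrt\kappa\}.
\]
As $\tanh z\ge\frac12\min\{z,1\}$, the law $\pi_0$ is $(1,\kappa)$-weakly log-concave.

\emph{Step 2: each step errs outward.} Let $F_w$ be the distribution function of the radius under $\pi_w$, and suppose that $F_w(r)\in[\frac18,\frac78]$. Chebyshev's inequality for $\chi_d^2$ gives $a_1r^2\ge d-4\sqrt d$ and $a_2r^2\le d+4\sqrt d$. Therefore
\begin{equation}\label{eq:shell}
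ud/8\le r^2\le2ud,\qquad|ar^2-d|\le C\sqrt d\,(1+\gamma/u)\quad\text{for all }a\in[a_2,a_1].
\end{equation}
The last two terms of $\Xi$ are then at most $C\gamma^3/(\sqrt d\,u^4)\le C\kappa^{-1/2}u^{-4}$ in absolute value.

The quantity $\urho$ does not depend on $L$, so take $L=\infty$. Then $1/u\le\zeta(w)\le2\ell/(\ell+w)$, and
\[
\bar a(\bar a-\phi)\ge\frac1u\Big(\frac1{w+1/2}-\frac1{\ell+w}\Big)\ge\frac{\zeta(w)}{4u^2}.
\]
For large $\kappa$, we conclude that $\Xi\ge\zeta(w)/(8u^2)$.

The exact flow is radial and preserves the order of radii, so $F_w(\norm{Y_w})$ is constant along each trajectory. If this constant lies in $[\frac18,\frac78]$, then \eqref{eq:residual} and \eqref{eq:Xi} give
\begin{equation}\label{eq:over}
\norm{\Phi_k(Y_{v_k})}-\norm{Y_{v_{k-1}}}\ge c\sqrt d\int_{v_{k-1}}^{v_k}\frac{(w-v_{k-1})\zeta(w)}{(1+w)^{3/2}}\de w\ge0 .
\end{equation}

\emph{Step 3: the radial quantiles drift.} For $w\ge\sqrt\kappa$, \eqref{eq:shell} gives $|a_2r^2-d|\le C\sqrt d$. By Stirling's formula, the density of $\norm G$ is bounded below by an absolute constant on $[\sqrt d-C,\sqrt d+C]$ for large $d$. Hence $F_w'(r)\ge c/\sqrt u$ whenever $F_w(r)\in[\frac18,\frac78]$.

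By \eqref{eq:over}, step $k$ sends a point of radial quantile $y\in[\frac18,\frac78]$ to a point of radial quantile at least $y$. If $v_{k-1}\ge\sqrt\kappa$, the new quantile is at least $\min\{\frac78,y+c\sqrt dI_k\}$. Since $\nabla\Phi_k\succeq0$, each step is non-decreasing in the radius, so these lower bounds can be iterated.

By Pinsker's inequality, the total variation distance between $\mathcal N(0,v_KI_d)$ and $\pi_{v_K}$ is at most $C\sqrt d/v_K$. By hypothesis, this is a small multiple of $\urho$. Let $Q=F_0^{-1}$, and let $\widehat Q$ be the radial quantile function of the rescaled output. We have shown that, for some $\mathfrak m=c\urho\le\frac18$,
\begin{equation}\label{eq:shift}
\widehat Q(y)\ge Q(y+\mathfrak m),\qquad y\in[\tfrac14,\tfrac34].
\end{equation}

\emph{Step 4: mass crosses the gap.} The interval $[\sigma_1\sqrt d,\sigma_2\sqrt d]$ has length at least $\gamma/2$. By Gaussian concentration, $|F_0-\frac12|\le\eta$ on its middle third, where $\eta=e^{-c\kappa}\le\frac18$. Thus $Q(\frac12+\eta)-Q(\frac12-\eta)\ge\gamma/6$. On $\mathcal I=[\frac12-\eta-\mathfrak m,\frac12+\eta]$, \eqref{eq:shift} gives
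\[
\int_{\mathcal I}(\widehat Q-Q)\de y\ge\int_{1/2+\eta}^{1/2+\eta+\mathfrak m}Q\de y-\int_{1/2-\eta-\mathfrak m}^{1/2-\eta}Q\de y\ge\frac{\mathfrak m\gamma}6 .
\]
The norm is $1$-Lipschitz, and Wasserstein distances on the line are distances between quantile functions. Using the Cauchy--Schwarz inequality for the second bound, we get
\[
\sqrt\alpha\,\W_1(\hat p,p_0)\ge\frac{\mathfrak m\gamma}6,\qquad\sqrt\alpha\,\W_2(\hat p,p_0)\ge\frac{\mathfrak m\gamma}{6\sqrt{\mathfrak m+2\eta}}.
\]
These are the two claimed lower bounds.

\emph{Step 5: the size of $\urho$.} Let $v_K\ge4\sqrt\kappa$. By \eqref{eq:basic}, the steps with $\sqrt\kappa\le v_{k-1}\le4\sqrt\kappa$ cover $[2\sqrt\kappa,4\sqrt\kappa]$ and lie below $8\sqrt\kappa$. Each of them has $I_k\ge c\min\{1,\ell/\sqrt\kappa\}(v_k-v_{k-1})^2/\kappa$. There are at most $K$ such steps, so the last claim follows from the Cauchy--Schwarz inequality.
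\end{proof}

\end{document}
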